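# Hedged Distributional Control for Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline data cannot in general certify a return whose probability is far below the inverse sample size. We show that such returns can nevertheless be attained, and we determine the price. If some policy reaches a return with probability $\alpha$, however small, then a policy computed in polynomial time reaches nearly that return with probability $e^{-\epsilon}\alpha^{1+\epsilon}$. The required sample size does not depend on $\alpha$. With $S$ states and $A$ actions its leading factor is $(SA)^{1/\epsilon}$, and we prove that this factor is necessary. No density or minimum transition probability is assumed. Our policy hedges over the places where the data may have missed a transition, whereas a pessimistic distortion of the critic can need exponentially more data. As consequences, we learn risk-seeking entropic objectives with a sample size independent of the risk parameter, and we characterize the families of distortion risk measures that are learnable from polynomially many samples.

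## 1 Introduction

Distributional reinforcement learning (DRL) models the law of the return [3], so it can optimize the tails of that law [6]. The upper tail matters when one excellent outcome is the goal, as in the search for matrix multiplication algorithms [7].

In the offline setting, the standard response to missing data is pessimism [11]. CODAC lowers all quantiles by a common amount [13]. Iwaki and Osogami [9] observed that the estimation error depends on the quantile level. They introduced *quantile distortion* to treat the tails more pessimistically. Their analysis concerns evaluation, and it leaves a basic question about control: how much must a learned policy lose far out in the tail?

To our knowledge, existing guarantees without structural assumptions deteriorate as the objective moves into the tail. The bounds grow with the number of quantiles [5], with the inverse CVaR level [18], or with the sensitivity of the risk functional [17, 19]. For entropic risk they are exponential in the product of the risk parameter and the horizon [8, 21], and this is unavoidable as the error tends to zero [8]; see [2] for the recursive discounted problem. These results suggest that an event of probability $\alpha$ requires about $1/\alpha$ samples.

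We show that this is true for certification and for the lower tail, but false for control of the upper tail. Let $H$ be the effective horizon, $B$ the number of possible outcomes of a state-action pair, and $n$ the number of samples per pair. For fixed $k$ and $\epsilon$, our main results are as follows.

- **A staircase.** With $n=\tilde O(BH\alpha^{-1/(k+1)})$, one attains probability $\alpha/\tilde O((SA)^k)$. Below order $H\alpha^{-1/(k+1)}$, every learner loses another factor of order $SA$.
- **A power distortion.** With $n=\tilde O(BH(SA)^{1/\epsilon})$, one attains probability $e^{-\epsilon}\alpha^{1+\epsilon}$ for every $\alpha$. This requires $n=\Omega(H(SA)^{1/\epsilon})$.

For bounded $B$, both statements are tight up to logarithms. The reason for them is that an event of probability $\alpha$ can depend on only about $\log(1/\alpha)/\log n$ transitions that are missing from the data. A policy can guess where each of them is, at a cost of about $SA$ per guess.

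Several ingredients are known. Planning to leave the known part of an MDP goes back to Kearns and Singh [12]. Mixing the policies that best reach each state is used in reward-free exploration [10], and it gives competitive ratios against agents who know the rewards in advance [14]. Tracking a target return is classical [20], as is changing measure for rare events by Hölder's inequality [1]. Our contribution is to hedge recursively over both pairs and quantile levels, and to show that the resulting trade-off is optimal.

## 2 Preliminary

### 2.1 Distributional Reinforcement Learning

We consider an MDP with $S$ states, $A$ actions, initial state $s_0$ and discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. At a pair $x=(s,a)$, the reward $r\in[0,1]$ and the next state $s'$ are drawn from an arbitrary law $P_x$. Policies may be randomized and history dependent. We write
$$Z=(1-\gamma)\sum_{t\ge0}\gamma^tr_t\in[0,1],\qquad G^\pi(z)=\mathbb P^\pi(Z\ge z).$$
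The upper quantile at level $\alpha\in(0,1]$ is $q^\pi(\alpha)=\max\{z:G^\pi(z)\ge\alpha\}$. We measure losses of level by the *power distortion*
$$D_\epsilon(\alpha)=e^{-\epsilon}\alpha^{1+\epsilon},$$
which multiplies $\log(e/\alpha)$ by $1+\epsilon$.

Fix a resolution $\xi\le1/2$ such that $1/\xi$ is an integer, and let $T=\lceil H\log(1/\xi)\rceil$. An *outcome* is $o=(\bar r,s')$, where $\bar r$ is the reward rounded down to a multiple of $\xi$. Let $B$ be a known bound on the number of outcomes that have positive probability at any one pair. One can always take $B=2S/\xi$.

### 2.2 Offline Reinforcement Learning

The dataset $\mathcal D$ contains $N(x)\ge0$ independent draws from each $P_x$, of which $N(x,o)$ have outcome $o$. The counts $N(x)$ are fixed. This covers the i.i.d. model of [9] after conditioning on the sampled pairs. A *learner* maps $\mathcal D$, possibly at random, to a policy $\hat\pi$.

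Let $\mathcal T^\pi_{\mathcal D}$ be the empirical distributional Bellman operator of a stationary policy $\pi$. The operator $\mathcal Q_\phi$ of [9] subtracts a bounded function $\phi(x,\tau)$ from the $\tau$-quantile at $x$; we rearrange the result increasingly if necessary. The *distorted critic* is the unique fixed point of $\mathcal Q_\phi\mathcal T^\pi_{\mathcal D}$.

Throughout, $C$ denotes an absolute constant.

## 3 Hedged Distributional Control

### 3.1 Analysis of the Upper Tail

We begin with the loss that no learner can avoid. All proofs are in Appendix A.

**Theorem 1 (Staircase Lower Bound).** *Let $k\ge1$, $A\ge2$, $S\ge2k$, $H\ge4k\log_2S$ and $0<\alpha\le2^{-k}$. Suppose that every pair has $n\le H\alpha^{-1/k}/(32k^2)$ samples. For every learner there is an MDP with $B=2$ such that $\sup_\pi G^\pi(1/2)\ge\alpha$ and, with probability at least $1/4$,*
$$G^{\hat\pi}(1/4)\le\alpha\Big(\frac{700k}{SA}\Big)^k .$$

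For fixed $k$, this loss is polynomial in the size of the MDP. Following a distorted critic can lose exponentially more.

**Proposition 1 (Limits of Pessimism).** *Let $h\ge1$, $H=2h$, and let every pair have $1\le n\le1/(2\alpha)$ samples. There is an MDP with $h+3$ states, two actions and $\sup_\pi G^\pi(1/2)\ge\alpha$ for which the following hold.*

*(a) Let $\phi(x,\tau)$ depend only on $N(x)$ and $\tau$. Suppose that, whenever the distorted critic of one action is higher at every $\tau$, the actor takes that action with probability at least $1/2$. Then $G^{\hat\pi}(1/4)\le2^{-h}\alpha$ with probability at least $1/2$.*

*(b) Suppose that a learner also outputs $\underline g\ge0$ such that $\mathbb P(\underline g\le G^{\hat\pi}(1/4))\ge3/4$ in every MDP. Then $\underline g=0$ with probability at least $3/8$.*

Part (a) covers greedy, $\varepsilon$-greedy and softmax actors, with uniform or non-uniform distortion. At $\alpha=2^{-h}$, they need exponentially many samples to improve on $\alpha^2$. Part (b) shows that the guarantee we seek cannot come from a lower confidence bound.

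### 3.2 Hedged Policy

Fix $\delta\in(0,1)$ and a hedging rate $\eta\in(0,1/4]$, and set
$$\iota=\log\frac{2SAB}{\delta},\qquad m=\frac{25\iota}{\eta^2},\qquad b=6Bm,\qquad \zeta=\frac{\eta^2}{2SA}.$$
An outcome $o$ is *frequent* at $x$ if $N(x)\ge b$ and $N(x,o)\ge m$. Otherwise it is *rare*. Let $\kappa_x=b/N(x)$ if $N(x)\ge b$, and $\kappa_x=0$ otherwise.

**Budget.** For a target $z\in[0,1]$, the policy tracks the return that it still needs:
$$w_0=\lfloor z-2\xi\rfloor_*,\qquad w_{t+1}=\Big\lfloor\frac{w_t-(1-\gamma)\bar r_t}{\gamma}\Big\rfloor_*. \tag{1}$$
Here $\lfloor\cdot\rfloor_*$ rounds down to a multiple of $\xi/H$. The recursion stops with a *win* when $w_t\le0$, and with a *loss* when $w_t>1$. Until then, $w_t$ lies in a set $\mathcal W$ of at most $H/\xi$ values. We write $y=(s,w)$.

**Censored model.** Let $Q_x(o)=N(x,o)/(N(x)+b)$ for frequent $o$, and $Q_x(o)=0$ for rare $o$. In the censored model, taking $x$ with budget $w$ produces $o$ with probability $Q_x(o)$. With the remaining probability $\rho_x>0$, the process stops, and we say that it *exits at* $(x,w)$. For each pair $x$ and each $v\in\mathcal W$, define in this model
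$$R(y)=\max_\pi\mathbb P_y^\pi(\text{win}),\qquad R_{x,v}(y)=\max_\pi\mathbb P^\pi_y\big(\text{exit at }(x,w)\text{ for some }w\le v\big).$$
Every policy terminates. Hence these maxima are attained for all $y$ by deterministic stationary policies $\pi_\star$ and $\pi_{x,v}$ [4]. They are found by $1+SA|\mathcal W|$ linear programs with $S|\mathcal W|$ variables each.

**Control.** The *hedged policy* $\hat\pi_z$ draws a plan at time $0$ and again after every rare outcome. At the current $y$, it draws as follows.

1. With probability $1-\eta$, the plan is $\pi_\star$.
2. Otherwise, draw a pair $x$ uniformly and a level $u\in(0,1)$ with density $\frac\eta2u^{\eta/2-1}$. The plan is $\pi_{x,v}$ for the least $v$ with $R_{x,v}(y)\ge u$, or $\pi_\star$ if there is no such $v$.

It follows the plan until the next rare outcome, and it acts arbitrarily after a win or a loss.

In step 2, $x$ is a guess of where the data have missed something valuable. The level $u$ is a guess of how much probability to give up in order to arrive there with more reward.

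**Theorem 2 (Oracle Inequality).** *Let $J$ be the number of rare outcomes in the first $T$ steps of a trajectory, and let $K=\sum_{t<T}\kappa_{x_t}$. With probability at least $1-\delta$, for all policies $\pi$ and all $z\in[0,1]$,*
$$G^{\hat\pi_z}(z-3\xi)\ \ge\ \Big((1-\eta)\,\mathbb E^\pi\big[\mathbf 1\{Z\ge z\}\,\zeta^{J}e^{-2K}\big]\Big)^{1+4\eta}.$$

No coverage is assumed. A pessimistic analysis gives no credit to a trajectory once it leaves the data. Here each departure costs only the factor $\zeta$.

### 3.3 Quantile-wise Guarantees via Hedging

We need coverage only along the successful trajectories of the comparator. Define
$$G_n^\pi(z)=\mathbb P^\pi\big(Z\ge z\text{ and }N(x_t)\ge n\text{ for all }t<T\big).$$
This equals $G^\pi(z)$ if every pair that $\pi$ visits has at least $n$ samples.

**Theorem 3 (Staircase and Power Distortion).** *Each of the following holds with probability at least $1-\delta$, simultaneously for all $\pi$ and $z$ with $\alpha:=G_n^\pi(z)>0$.*

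*(a) Let $L=\max\{4,\log(nSA)\}$ and $\eta=1/L$. For every integer $k\ge0$ with $n\ge Tb\,\alpha^{-1/(k+1)}$,*
$$G^{\hat\pi_z}(z-3\xi)\ge\frac{\alpha}{C\,(C\,SA\,L^2)^k}.$$

*(b) Let $\epsilon\in(0,1]$, $L=\log(3SA/\epsilon)$ and $\eta=\epsilon/(16L)$. If $n\ge Tb\,(C\,SA\,L^2/\epsilon^2)^{1/\epsilon}$, then*
$$G^{\hat\pi_z}(z-3\xi)\ge D_\epsilon(\alpha).$$

Theorem 1 matches both parts. For (a), applying it with $k$ gives the height of the step, and applying it with $k+1$ gives its location. For (b), let $SA\ge4200$ and apply it with $k=1$ and $\alpha=3(700/SA)^{1/\epsilon}$. Then $D_\epsilon(\alpha)>700\alpha/(SA)$, so for $\xi\le1/12$ and $\delta<1/4$ the guarantee in (b) requires
$$n>\frac{H}{96}\Big(\frac{SA}{700}\Big)^{1/\epsilon}.$$

The target need not be known. Let the *universal policy* $\hat\pi$ draw $z$ uniformly from $\{\xi,2\xi,\dots,1\}$ and then run $\hat\pi_z$. Rounding $z$ down to this grid in (b) gives
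$$G^{\hat\pi}(z-4\xi)\ge\xi\,D_\epsilon\big(G_n^\pi(z)\big)\qquad\text{for all }\pi,z. \tag{2}$$
When every pair has $n$ samples, one policy therefore competes with all policies at all levels:
$$q^{\hat\pi}\big(\xi D_\epsilon(\alpha)\big)\ge\sup_\pi q^\pi(\alpha)-4\xi\qquad\text{for all }\alpha\in(0,1].$$

## 4 Risk-Sensitive Control

In this section every pair has $n$ samples. The *regret* for an objective $V$ is $\sup_\pi V(\pi)-V(\hat\pi)$.

**Entropic risk.** Let $V_\theta(\pi)=\theta^{-1}\log\mathbb E^\pi e^{\theta Z}$, which is risk seeking for $\theta>0$. Episodic problems are included: add time to the state and multiply the reward at step $t$ by $\gamma^{H-t}$. The bounds of [8, 21] are then exponential in $|\theta|$.

**Theorem 4 (Risk Seeking Is Exponentially Easier).**

*(a) Let $1/\epsilon\ge2$ be an integer and $n\ge H^2(SA/\epsilon)^{C/\epsilon}\log(2/\delta)$. For every $\theta>0$, some learner has regret at most $8\epsilon$ with probability at least $1-\delta$. The universal policy achieves this simultaneously for all $\theta\ge\epsilon^{-1}\log(e/\epsilon)$.*

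*(b) For $A\ge4$ and $\theta=\gamma^{-1}\log(4nA)$, every learner has regret at least $\gamma\log(A/3)/\log(4nA)$ with probability at least $1/4$ in some three-state MDP.*

*(c) For $\theta<0$, every learner has regret at least $\gamma-\log(8n)/|\theta|$ with probability at least $1/4$ in some MDP with three states and four actions.*

By (b), an exponent of order $1/\epsilon$ is necessary in (a). By (c), the exponential cost of risk aversion remains even at constant accuracy.

**Distortion risk measures.** For a nondecreasing $g:[0,1]\to[0,1]$ with $g(0)=0$, let $V_g(\pi)=\int_0^1g(G^\pi(z))\,dz$. We call a family $\mathcal G$ of such functions *polynomially learnable* if, for every $\Delta>0$, there is a polynomial $p$ with the following property. For each $g\in\mathcal G$, some learner with $n=\lceil p(S,A,H)\rceil$ has regret at most $\Delta$ with probability at least $9/10$ in every MDP. Running time is not restricted in this definition.

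**Theorem 5 (Learnable Risk Attitudes).** *A family $\mathcal G$ is polynomially learnable if and only if*
$$\omega(\epsilon):=\sup_{g\in\mathcal G}\ \sup_{\alpha\in[0,1]}\big[g(\alpha)-g(D_\epsilon(\alpha))\big]\longrightarrow0\qquad(\epsilon\to0).$$

The condition is uniform equicontinuity in the coordinate $\log\log(e/\alpha)$. For example, the family $\{\alpha^c:0<c\le1\}$ has $\omega(\epsilon)\le2\epsilon$. It is therefore learnable, although it has no common modulus of continuity in $\alpha$.

## 5 Conclusion

We determined the loss of quantile level that offline data force on a learned policy in the upper tail. The loss grows in steps of $SA$, and its envelope is a power distortion. Our policy attains it by combining pessimism about frequent transitions with random commitment to rare ones. The lower tail admits no such guarantee.

Our results are tabular, and we have not optimized the constants. It remains open whether the factor $B$ between the upper and lower sample bounds can be removed.

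## Appendix A Proofs

### A.1 Proof of Theorem 1

**Construction.** There are $k$ stages, each with $S'=\lfloor(S-1)/k\rfloor\ge S/(2k)$ states. Arrange each stage as an $A$-ary tree of depth at most $\log_2S$, whose edges are deterministic actions. The other pairs of the stage are *doors*. Their number is
$$M=S'A-(S'-1)\ge SA/(4k).$$
A door leaves the state unchanged, except for one hidden door in each stage. With probability $p$, the hidden door opens and leads to the root of the next stage. The last hidden door leads to an absorbing goal with reward $1$.

All other rewards are $0$, unused states are absorbing, and $s_0$ is the first root. Reaching the goal at time $t$ gives $Z=\gamma^t$. Set
$$h=\lfloor H/(4k)\rfloor\ge H/(8k),\qquad p=2\alpha^{1/k}/h\le16k\alpha^{1/k}/H.$$

**The comparator.** Consider the policy that walks to each hidden door and repeats it. Since $ph\le1$, a door opens within $h$ attempts with probability at least $ph/2=\alpha^{1/k}$. With probability at least $\alpha$, this policy reaches the goal at a time $t\le k\log_2S+kh\le H/2$. Then $Z\ge1-t/H\ge1/2$.

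**The learner.** Place the hidden doors independently and uniformly. For every placement, no door opens in the data with probability at least $1-nkp\ge1/2$. On this event, the dataset is the same for all placements.

Fix a policy returned on that dataset. The event $Z\ge1/4$ requires $k$ openings in the first $2H$ steps. A trajectory to the goal is determined by its actions and its opening times. It is possible under only one placement, where its probability is at most $p^k$ times the product of its action probabilities. For fixed opening times, these products sum to at most one. Hence the average of $G^{\hat\pi}(1/4)$ over placements is at most
$$\binom{\lfloor2H\rfloor}{k}\Big(\frac pM\Big)^k\le\Big(\frac{2eHp}{kM}\Big)^k\le\alpha\Big(\frac{128ek}{SA}\Big)^k.$$
By Markov's inequality, for some placement $G^{\hat\pi}(1/4)$ is at most twice this value with conditional probability at least $1/2$. Since $256e<700$, the theorem follows. ∎

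### A.2 Proof of Proposition 1

We use a chain of the kind familiar from exploration lower bounds [16]. It has states $1,\dots,h$ with zero reward, and three absorbing states with rewards $0$, $1/4$ and $1$. It starts at state $1$.

The action *stop* leads to the state with reward $1/4$. The action *go* leads from $i<h$ to $i+1$. From $h$, it leads to the state with reward $1$ with probability $\alpha$, and to the state with reward $0$ otherwise.

Always going gives $Z=\gamma^h\ge1/2$ with probability $\alpha$, while stopping gives $Z<1/4$. With probability at least $1-n\alpha\ge1/2$, the dataset equals that of the deterministic MDP with $\alpha=0$. We work on this event.

(a) All counts are equal, so the same distortion acts at every pair. It preserves stochastic order and commutes with translations. Let $\nu$ be the critic at the absorbing state with reward $0$. The critic of *stop* is then $\nu$ shifted by $\gamma/4$. By backward induction along the chain, the critic of *go* is dominated by $\nu$ shifted by $\gamma^2/4$, whichever policy is evaluated. The actor therefore goes $h$ times with probability at most $2^{-h}$.

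(b) When $\alpha=0$, every policy has $G^\pi(1/4)=0$. On this dataset, therefore, $\underline g=0$ with probability at least $3/4$. ∎

### A.3 Proof of Theorem 2

Let $\bar Z_t=(1-\gamma)\sum_{j<t}\gamma^j\bar r_j$. Let $\sigma$ be the time of a win, with $\sigma=\infty$ if there is none.

**Lemma 1.** *If $\sigma<\infty$, then $Z\ge z-3\xi$. If $Z\ge z$, then $\sigma\le T$.*

*Proof.* The discounted rounding errors in (1) sum to at most $\xi$. Hence
$$z-3\xi-\bar Z_t\le\gamma^tw_t\le z-2\xi-\bar Z_t.$$
The left inequality gives the first claim. For the second, $Z\le\bar Z_t+\xi+\gamma^t$ gives $\gamma^tw_t\le\gamma^t-\xi$. Thus no loss occurs, and $\gamma^T\le\xi$ forces a win by time $T$. ∎

Let $\mathcal E$ be the event that
$$\big|\sqrt{N(x,o)}-\sqrt{N(x)P_x(o)}\big|\le\sqrt\iota\qquad\text{for all }x,o. \tag{3}$$
For a binomial variable with mean $\mu$, the Chernoff exponent at a value $a$ is at least $a\log(a/\mu)-a+\mu\ge(\sqrt a-\sqrt\mu)^2$ (cf. [15]). A union bound gives $\mathbb P(\mathcal E)\ge1-2SABe^{-\iota}=1-\delta$. From now on, we fix a dataset in $\mathcal E$.

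**Lemma 2.** *There are numbers $\ell_x(o)>0$ such that $\ell_x(o)P_x(o)=Q_x(o)$ for frequent $o$, and*
$$\sum_oP_x(o)\ell_x(o)^{1+1/\eta}\le1,\qquad \sum_oP_x(o)\ell_x(o)^{-1/\eta}\le e^{2\kappa_x/\eta}. \tag{4}$$
*Moreover, if $N(x)\ge b$, then $P_x(\text{rare})\le\kappa_x/3$.*

*Proof.* If $N(x)<b$, take $\ell_x=1$. Otherwise write $N=N(x)$ and $\kappa=\kappa_x=6Bm/N\le1$. By (3), a rare outcome has $NP_x(o)\le(\sqrt m+\sqrt\iota)^2\le2m$. So the true and empirical probabilities of the rare set both lie in $[0,2Bm/N]$. This proves the last claim.

Put $u_o=N(x,o)/(NP_x(o))$ for frequent $o$, and $u_o=1$ for rare $o$. By (3), $|1-u_o^{-1/2}|\le\sqrt{\iota/m}=\eta/5$, and hence $|\log u_o|\le\eta/2$.

Let $p\in\{-1/\eta,\,1+1/\eta\}$. Then $p(p-1)\le2/\eta^2$ and $|p-2|\le2/\eta$. Taylor's theorem and $(\sqrt{u_o}+1)^2\le5$ give
$$u_o^p\le1+p(u_o-1)+5e\,\eta^{-2}(\sqrt{u_o}-1)^2 .$$
By (3), $P_x(o)(\sqrt{u_o}-1)^2\le\iota/N$. Also, $\sum_oP_x(o)(u_o-1)$ is the true probability of the rare set minus its empirical probability. Therefore
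$$\sum_oP_x(o)u_o^p\le1+(2|p|+1)Bm/N\le e^{|p|\kappa/2}.$$
Take $\ell_x(o)=u_o/(1+\kappa)$. Then (4) follows from $e^{\kappa/2}\le1+\kappa\le e^\kappa$. ∎

Define the *hybrid model* by $\bar P_x(o)=\ell_x(o)P_x(o)$. Its total mass is at most one, by (4) and Jensen's inequality. With the remaining probability, the process is killed.

The hybrid model agrees with the censored model on frequent outcomes. We can therefore generate it by running the censored model until an exit at some $x$. We then draw a rare outcome $o$ with probability $\bar P_x(o)/\rho_x$ and continue, or kill the process if none is drawn.

Let $U(y)$ be the probability that the hedged policy wins in the hybrid model, starting with a fresh plan at $y$. Let $J_\sigma$ count the rare outcomes before time $\sigma$. Define
$$W(y)=\sup_\pi\bar{\mathbb E}^\pi_y\big[\mathbf 1\{\sigma<\infty\}\zeta^{J_\sigma}\big],$$
where $\bar{\mathbb E}$ refers to the hybrid model.

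**Lemma 3.** *For every $y$, we have $U(y)\ge\big((1-\eta)W(y)\big)^{1+\eta}$.*

*Proof.* Let $c=1-\eta$. Define $W_k$ like $W$, with the additional restriction $J_\sigma<k$. Then $W_0=0$ and $W_k\uparrow W$.

Each $W_k$ is nonincreasing in the budget. Indeed, (1) is monotone, so along a winning trajectory a smaller initial budget wins no later.

We prove $U\ge(cW_k)^{1+\eta}$ by induction on $k$. This is clear for $k=0$ and for terminal budgets. Assume it for $k$, and fix a nonterminal $y$. Let $y'(w,o)$ be the state and budget that follow outcome $o$ at budget $w$, and put
$$f_x(w)=\sum_{o\text{ rare}}\frac{\bar P_x(o)}{\rho_x}\,W_k\big(y'(w,o)\big).$$
The weights sum to at most one, and $f_x$ is nonincreasing. Define
$$v_x(u)=\min\{v:R_{x,v}(y)\ge u\},\qquad g_x(u)=f_x(v_x(u)),\qquad I_x=\int_0^1g_x(u)\,du,$$
with $g_x(u)=0$ when $v_x(u)$ does not exist.

*Upper bound on $W_{k+1}$.* For any policy, let $\nu_x(w)$ be the probability that its first exit is at $(x,w)$. Then $\sum_{w\le v}\nu_x(w)\le R_{x,v}(y)$. So the $u$-quantile of $\nu_x$, when it exists, is at least $v_x(u)$. Since $f_x$ is nonincreasing, $\sum_w\nu_x(w)f_x(w)\le I_x$. Splitting at the first exit gives
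$$W_{k+1}(y)\le R(y)+\zeta\sum_xI_x. \tag{5}$$

*Lower bound on $U$.* Suppose that the hedged policy draws $(x,u)$ and that $v_x(u)$ exists. With probability at least $u$, it exits at $x$ with a budget $w\le v_x(u)$. It draws a fresh plan after the rare outcome. By the induction hypothesis and Jensen's inequality, its winning probability given this exit is at least
$$(cf_x(w))^{1+\eta}\ge(cg_x(u))^{1+\eta}.$$
Hölder's inequality gives
$$I_x^{1+\eta}\le\Big(\int_0^1u^{-1/2}du\Big)^{\eta}\int_0^1u^{\eta/2}g_x(u)^{1+\eta}du=2^\eta\int_0^1u^{\eta/2}g_x(u)^{1+\eta}du.$$
Averaging over $u$, the winning probability given $x$ is therefore at least
$$\frac\eta2\int_0^1u^{\eta/2}\big(cg_x(u)\big)^{1+\eta}du\ \ge\ \eta\Big(\frac{cI_x}2\Big)^{1+\eta}\ \ge\ \Big(\frac{c\eta I_x}2\Big)^{1+\eta}.$$
The plan $\pi_\star$ wins with probability at least $R(y)\ge R(y)^{1+\eta}$. By convexity,
$$U(y)\ge cR(y)^{1+\eta}+\frac\eta{SA}\sum_x\Big(\frac{c\eta I_x}2\Big)^{1+\eta}\ge\Big(cR(y)+c\zeta\sum_xI_x\Big)^{1+\eta}.$$
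Together with (5), this completes the induction. ∎

We now transfer Lemma 3 to the true MDP. Let $y_0=(s_0,w_0)$ and
$$L_t=\prod_{j<t}\ell_{x_j}(o_j),\qquad K_t=\sum_{j<t}\kappa_{x_j},\qquad L_t'=L_te^{2K_t}.$$
On surviving histories of length $t$, $L_t$ is the density of the hybrid model with respect to the true one. By (4), $L_t^{1+1/\eta}$ and $(L'_t)^{-1/\eta}$ are nonnegative supermartingales in the true MDP, under every policy. Their expectations at time $\sigma$, restricted to $\{\sigma<\infty\}$, are thus at most one.

For the hedged policy, Hölder's inequality and Lemma 1 give
$$U(y_0)=\mathbb E^{\hat\pi_z}\big[L_\sigma\mathbf 1\{\sigma<\infty\}\big]\le G^{\hat\pi_z}(z-3\xi)^{1/(1+\eta)}. \tag{6}$$

For a comparator $\pi$, let $Y=\mathbf 1\{\sigma<\infty\}\zeta^{J_\sigma}e^{-2K_\sigma}\in[0,1]$. By Lemma 1, $Y\ge\mathbf 1\{Z\ge z\}\zeta^Je^{-2K}$. In bounding $\mathbb E^\pi Y$, we may assume that $\pi$ depends only on past actions and outcomes. Indeed, replacing its action probabilities by their conditional expectations given this history preserves the law of the history.

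Since $Y\le Y^{1/(1+\eta)}$, Hölder's inequality on $\{\sigma<\infty\}$ gives
$$\mathbb E^\pi Y\le\mathbb E^\pi\Big[(YL'_\sigma)^{\frac1{1+\eta}}(L'_\sigma)^{-\frac1{1+\eta}}\Big]\le\big(\mathbb E^\pi[YL'_\sigma]\big)^{\frac1{1+\eta}}\le W(y_0)^{\frac1{1+\eta}}. \tag{7}$$
Combining (6), Lemma 3 and (7) yields
$$G^{\hat\pi_z}(z-3\xi)\ge\big((1-\eta)\,\mathbb E^\pi Y\big)^{(1+\eta)^3}.$$
Finally, $(1+\eta)^3\le1+4\eta$ for $\eta\le1/4$. ∎

### A.4 Proof of Theorem 3

We work on $\mathcal E$ and put $\beta=Tb/n$. In both parts, $\beta\le1$. Let $E$ be the event that defines $G_n^\pi(z)=\alpha$. Let $J_n$ count the rare outcomes in the first $T$ steps that occur at pairs with $N(x)\ge n$. On $E$, we have $J=J_n$ and $K\le\beta$.

By Lemma 2, each step increases $J_n$ with conditional probability at most $b/(3n)$. Hence
$$\mathbb P^\pi(J_n>k)\le(\beta/3)^{k+1},\qquad \mathbb E^\pi\lambda^{J_n}\le e^{\lambda\beta/3}\quad(\lambda\ge1). \tag{8}$$

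(a) The assumption says that $\beta^{k+1}\le\alpha$. So $\mathbb P^\pi(E,\ J_n\le k)\ge2\alpha/3$, and Theorem 2 gives
$$G^{\hat\pi_z}(z-3\xi)\ge(\alpha\zeta^k/15)^{1+4\eta}.$$
Moreover, $\alpha\ge n^{-(k+1)}$ and $\zeta\le1/15$, so $\alpha\zeta^k/15\ge(\zeta/n)^{k+1}$. Since $\log(n/\zeta)=\log(2nSAL^2)\le2L$, we have $(\alpha\zeta^k/15)^{4\eta}\ge e^{-8(k+1)}$. This proves (a).

(b) Let $\epsilon'=\epsilon-8\eta$. Then $1/\epsilon'\le(1+1/L)/\epsilon$ and $\log(1/\zeta)\le10L$. Thus $\zeta^{-1/\epsilon'}\le(e^{10}/\zeta)^{1/\epsilon}$. For a sufficiently large absolute $C$, the assumption on $n$ therefore gives $\beta\le\zeta^{1/\epsilon'}$. By Hölder's inequality and (8),
$$\alpha^{1+\epsilon'}\le\mathbb E^\pi\big[\mathbf 1_E\zeta^{J_n}\big]\,\big(\mathbb E^\pi\zeta^{-J_n/\epsilon'}\big)^{\epsilon'}\le e^{\epsilon'/3}\,\mathbb E^\pi\big[\mathbf 1_E\zeta^{J_n}\big].$$
Also $\beta\le\zeta\le\eta/8$, so $(1-\eta)e^{-2\beta}\ge e^{-2\eta}$. Theorem 2 now gives
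$$-\log G^{\hat\pi_z}(z-3\xi)\le(1+4\eta)\Big((1+\epsilon')\log\frac1\alpha+\frac{\epsilon'}3+2\eta\Big)\le(1+\epsilon)\log\frac1\alpha+\epsilon.$$
This proves (b). ∎

### A.5 Proof of Theorem 4

We first record two standard lemmas.

**Lemma 4.** *Suppose that every pair has $n$ samples and that $\mathcal E$ holds. Let $V$ be a monotone functional of the law of the return that is $1$-Lipschitz under uniform perturbations of the return. Suppose that $V$ changes by at most $\omega$ between laws at total variation distance at most $T\sqrt{B\iota/n}$. Then a policy that is $\xi$-optimal for $V(\bar Z_T)$ in the empirical outcome model has regret at most $3\xi+2\omega$.*

*Proof.* By (3) and Cauchy–Schwarz, each empirical outcome law is within $\sqrt{B\iota/n}$ of the true one in total variation. Couple the two models step by step. Their laws of $\bar Z_T$ then differ by at most $T\sqrt{B\iota/n}$, for every policy that depends only on actions and outcomes. As in A.3, such policies realize every law of $\bar Z_T$. The claim follows from $Z-2\xi\le\bar Z_T\le Z$. ∎

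**Lemma 5.** *Let $0\le\alpha'\le\alpha\le1$ and $n(\alpha-\alpha')\le1/4$. For every learner there is an MDP with three states, $A$ actions and $Z\in\{0,\gamma\}$ such that $\sup_\pi G^\pi(\gamma)=\alpha$ and, with probability at least $1/4$,*
$$G^{\hat\pi}(\gamma)\le\alpha'+2(\alpha-\alpha')/A.$$

*Proof.* The initial state has reward $0$. Let each action lead to an absorbing state with reward $1$ with probability $\alpha'$, and to an absorbing state with reward $0$ otherwise. By Markov's inequality, there is an action to which the learner gives weight at most $2/A$ with probability at least $1/2$. Raise its success probability to $\alpha$. This changes the law of the data by at most $1/4$ in total variation. ∎

(a) Take $\xi=\epsilon$ and $\theta_0=\epsilon^{-1}\log(e/\epsilon)$. The assumption on $n$ ensures (2).

First let $\theta\ge\theta_0$, and fix $\pi$. Let $z$ maximize $z+\theta^{-1}\log G^\pi(z)$ over $\{0,\epsilon,\dots,1-\epsilon\}$, and let $\psi$ be the maximum. The choice $z=0$ shows that $\psi\ge0$, so $\theta^{-1}\log G^\pi(z)\ge-1$. Summing over the $1/\epsilon$ grid cells gives
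$$V_\theta(\pi)\le\psi+\epsilon+\theta^{-1}\log(1/\epsilon)\le\psi+2\epsilon.$$
By (2), the universal policy satisfies
$$V_\theta(\hat\pi)\ge z-4\epsilon+\theta^{-1}\log\big(\epsilon D_\epsilon(G^\pi(z))\big)\ge\psi-5\epsilon-\theta^{-1}\log(e/\epsilon)\ge\psi-6\epsilon.$$

Now let $0<\theta<\theta_0$. A change of $t$ in total variation changes $V_\theta$ by at most $t(e^\theta-1)/\theta\le te^{\theta_0}$. For a sufficiently large absolute $C$, our sample size gives $T\sqrt{B\iota/n}\,e^{\theta_0}\le\epsilon$. Lemma 4 then gives regret at most $5\epsilon$.

(b) Use Lemma 5 with $\alpha'=0$ and $\alpha=1/(4n)$, so that $\alpha e^{\theta\gamma}=A$. The optimum is at least $\theta^{-1}\log A$, while the learner obtains at most $\theta^{-1}\log3$.

(c) Use Lemma 5 with $A=4$, $\alpha=1$ and $\alpha'=1-1/(4n)$. The optimum is $\gamma$. The learner has $Z=0$ with probability at least $1/(8n)$, so it obtains at most $\log(8n)/|\theta|$. ∎

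### A.6 Proof of Theorem 5

**Sufficiency.** Let $1/\epsilon\ge2$ be an integer. Put $\xi=\epsilon$, $\delta=1/10$, $\omega=\omega(\epsilon)$ and $\alpha_0=(\epsilon^2/2)^{2/\epsilon}$. Split $g=g_1+g_2$, where $g_2(\alpha)=g(\min\{\alpha,\alpha_0\})$. Both parts are nondecreasing.

The function $g_1$ vanishes on $[0,\alpha_0]$, and its increments are at most those of $g$. Since $D_\epsilon(\alpha)\le e^{-\epsilon}\alpha\le(1-\epsilon/2)\alpha$, it varies by at most $\omega$ on any interval of length $\epsilon\alpha_0/2$. By Lemma 4, polynomially many samples give a policy $\pi_1$ with regret at most $3\epsilon+2\omega$ for $V_{g_1}$.

Let $\pi_2$ be the universal policy with parameter $\epsilon/2$. For fixed $\epsilon$, it also needs only polynomially many samples. Let $\hat\pi$ run $\pi_1$ with probability $e^{-\epsilon}$, and $\pi_2$ otherwise.

Since $G^{\hat\pi}\ge e^{-\epsilon}G^{\pi_1}\ge D_\epsilon(G^{\pi_1})$, the regret of $\hat\pi$ for $V_{g_1}$ is at most $3\epsilon+3\omega$.

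Next, for any $\pi$ and $z$, put $\alpha=\min\{G^\pi(z),\alpha_0\}$. By (2), the bound $1-e^{-\epsilon}\ge\epsilon/2$ and the choice of $\alpha_0$,
$$G^{\hat\pi}(z-4\epsilon)\ge\frac{\epsilon^2}2D_{\epsilon/2}(\alpha)\ge D_\epsilon(\alpha).$$
Hence $g_2(G^{\hat\pi}(z-4\epsilon))\ge g_2(G^\pi(z))-\omega$. Integrating over $z$ bounds the regret for $V_{g_2}$ by $4\epsilon+\omega$. The total regret is at most $7\epsilon+4\omega(\epsilon)$, which tends to zero with $\epsilon$.

**Necessity.** Since $\omega$ is nondecreasing, failure of the condition means that $\omega(\epsilon)>c$ for some $c>0$ and all $\epsilon>0$. Suppose that $\mathcal G$ is polynomially learnable. Take $S=3$, $\gamma=1/2$ and $\Delta=c/2$. The sample size is then at most $c_1A^d$ for some constants $c_1$ and $d\ge1$.

For $\epsilon\le1/(2d)$, choose $g\in\mathcal G$ and $\alpha>0$ with $g(\alpha)-g(D_\epsilon(\alpha))>c$. Put
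$$\Lambda=\log(e/\alpha),\qquad r=e^{\epsilon\Lambda},\qquad \alpha'=\alpha/r^2,\qquad A=\lceil2r+2\rceil\le5r.$$
Then $\alpha'+2(\alpha-\alpha')/A\le\alpha/r=D_\epsilon(\alpha)$. Moreover,
$$n(\alpha-\alpha')\le c_15^de^{d\epsilon\Lambda}\cdot2\epsilon\Lambda e^{1-\Lambda}\le2ec_15^d\,\epsilon\,\Lambda e^{-\Lambda/2}.$$
For small $\epsilon$, the right side is at most $1/4$, whatever the value of $\Lambda$. Lemma 5 then gives regret at least $\gamma\,[g(\alpha)-g(D_\epsilon(\alpha))]>\Delta$ with probability at least $1/4$. This contradicts polynomial learnability. ∎
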